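\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,float,algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\softO}[1]{\widetilde{\mathcal{O}}(#1)}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{The determinant of a polynomial matrix in a fixed number of variables:
a randomized algorithm and nearly matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $n\times n$ matrix whose entries are polynomials of total degree at
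most $d$ in a fixed number $k$ of variables over a field. We give a Monte Carlo
algorithm that computes its determinant in $\softO{n^\theta d^k+(nd)^k}$ field
operations, where $\theta$ is any feasible exponent for matrix multiplication.
No genericity is assumed. For two variables this is the usual cost bound for one
product of two such matrices. From three variables on it is softly linear in the
dense size of the output.

Over an infinite field, we show that every algebraic computation tree for this
problem, even a randomized one, needs $\Omega(n^\omega d^k+(nd)^k)$ operations,
where $\omega$ is the infimum of the feasible exponents. Over an algebraically
closed field of characteristic zero, deterministic and Las Vegas trees need
$\Omega(n^\omega d^k)$ operations just to decide whether the matrix is singular,
or whether it is unimodular. In that model, the univariate Hermite form and
determinant algorithms of Labahn, Neiger and Zhou are therefore essentially optimal.
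\end{abstract}

\section{Introduction}

Let $\K$ be a field and let $\mat A\in\K[x_1,\dots,x_k]^{n\times n}$ have total
degree at most $d$, with $k\ge1$ fixed and $d\ge1$. In dense representation
$\mat A$ has $\Theta(n^2d^k)$ coefficients and its determinant has
$\Theta((nd)^k)$. We fix $\theta\le3$ such that $n\times n$ matrices over $\K$
can be multiplied in $\bigO{n^\theta}$ operations, and we write $\omega$ for the
infimum of such exponents. Two matrices like $\mat A$ can then be multiplied in
$\softO{n^\theta d^k}$ operations, where $\widetilde{\mathcal O}$ hides
logarithmic factors. Our subject is how the cost of the determinant compares
with the cost of this product.

In one variable the upper bounds are well understood. Storjohann \cite{Sto03}
reached $\softO{n^\theta d}$ for the determinant and the Smith form with Las Vegas
algorithms. Giorgi, Jeannerod and Villard \cite{GJV03} obtained this cost for the
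determinant of a generic matrix. Labahn, Neiger and Zhou \cite{LNZ17} obtained it
deterministically for all nonsingular matrices, and for the Hermite form as well.
Their block triangularization halves the dimension while at most doubling the
average degree. They leave aside the growth of coefficients, which over a field
of rational functions is the question of further variables.

With more variables, evaluating all but one of them and calling \cite{LNZ17}
costs $\softO{n^{\theta+k-1}d^k}$. This exceeds the output size by a factor
$n^{\theta-1}$. The most studied bivariate determinant is the characteristic
polynomial of a univariate polynomial matrix. The best published bound that we
know for it comes from the work of Kaltofen and Villard \cite{KV04}, and has
exponent about $2.7$ in $n$; see \cite[Section~1.2.2]{CL23}. Recently Villard
\cite{Vil26} showed that the determinant over any commutative ring takes
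$\bigO{n^\theta}$ ring operations, for $\theta>2$. Used as a black box over
$\K[x_1,\dots,x_k]$, this would mean operating on polynomials of size $(nd)^k$.
His method, however, is the basis of our first result.

\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and let $\K$ be any field. There is a Monte Carlo algorithm which,
given any $\mat A\in\K[x_1,\dots,x_k]^{n\times n}$ of total degree at most $d$,
computes $\det(\mat A)$ using
\[
  \softO{n^\theta d^k+(nd)^k}
\]
operations in $\K$. If $\mat A$ is nonsingular it also computes all its invariant
factors. The output is correct with probability at least $9/10$.
\end{theorem}

Here the invariant factors are the successive quotients of the gcds of the minors
of $\mat A$. For $k=2$ the cost is $\softO{n^\theta d^2}$. For $k\ge3$ it is
$\softO{(nd)^k}$, even with classical matrix multiplication. The same method
gives a Monte Carlo algorithm for the characteristic polynomial and the Frobenius
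form of a univariate polynomial matrix of degree $e$, at a cost of
$\softO{n^\theta e}$ (Corollary~\ref{cor:charpoly}). In characteristic zero or
larger than $nd$, it also yields the diagonal of the Hermite form of a nonsingular
$\mat A$ over $\K(x_2,\dots,x_k)[x_1]$ (Corollary~\ref{cor:hermite}).

Block triangularization does not carry over directly to several variables,
because the degrees in the other variables grow too quickly. Villard's algorithm
gets around this for one particular bivariate matrix,
$\lambda\mat I-(\mat I-t\mat C)\mat M$, with $\mat C$ constant and $\mat M$ a
cyclic permutation. It keeps the first terms of an $m\times m$ projection of the
inverse. These terms are polynomials of small degree, so they can be known
exactly, although the matrix fraction that generates them is too large to write
down. The algorithm alternately doubles the number of terms and halves $m$.

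We follow this scheme. In \cite{Vil26}, the matrix $\mat M$ guarantees that few
terms determine each projection and that no factor of the determinant is lost.
For an arbitrary matrix both properties can fail, and the second can fail for
every choice of projections. We prove that the first holds for random constant
projections, whatever the matrix and its degree. We then recover each invariant
factor at the step where it is about to be lost, since at that step its degree is
small enough for interpolation.

The second part of the paper shows that this cost cannot be improved
substantially. The model is that of algebraic computation trees
(Section~\ref{sec:trees}).

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, let $\K$ be infinite and let $n\ge8$. Every deterministic or
randomized computation tree for the determinant of $n\times n$ matrices of total
degree at most $d$ over $\K[x_1,\dots,x_k]$ has cost
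$\Omega(n^\omega d^k+(nd)^k)$.
\end{theorem}

Over an infinite field, the two theorems determine the randomized complexity of
the determinant for every fixed $k$, up to logarithmic factors and an arbitrarily
small power of $n$. For $k=1$, Theorem~\ref{thm:lower} is close to the reduction
from polynomial matrix multiplication to straight-line programs for the
determinant in \cite{GJV03}. Our last result concerns a single bit of output.

\begin{theorem}\label{thm:decide}
Fix $k\ge1$, let $\K$ be algebraically closed of characteristic zero and let
$n\ge8$. For $n\times n$ matrices of total degree at most $d$ over
$\K[x_1,\dots,x_k]$, every deterministic or Las Vegas computation tree for either
of the following problems has cost $\Omega(n^\omega d^k)$:
\begin{enumerate}
\item[(i)] decide whether a matrix is singular;
\item[(ii)] decide whether a nonsingular matrix is unimodular, that is, has
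constant determinant.
\end{enumerate}
\end{theorem}

For $k=1$ this bound applies, in the same model, to error-free algorithms for the
rank, the degree of the determinant, and the Hermite, Popov and Smith forms. It
applies even to deciding whether the Hermite form is the identity, so this
question is essentially as hard as computing the whole form by \cite{LNZ17}. In
contrast, a Monte Carlo algorithm solves (i) and (ii) in
$\bigO{n^\theta+n^2d^k}$ operations, by evaluating at two random points. Unless
$\omega=2$, removing the error from these tests thus costs a polynomial factor
when $d^k\ge n$. The proof follows the idea of Lickteig \cite{Lic90} and
B\"urgisser \cite{Bur04} of turning a decision procedure into an approximate
computation. We apply it to a family of matrices built from the example that
\cite[Section~3]{LNZ17} gives of a large unimodular multiplier.

Section~\ref{sec:prelim} fixes notation and states the results that we quote.
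Section~\ref{sec:proj} studies projections of the inverse of a univariate matrix.
The algorithm and its corollaries are in Section~\ref{sec:algo}, and the lower
bounds are in Section~\ref{sec:lower}. We close with some open questions.

\section{Preliminaries}\label{sec:prelim}

We put $\nu=nd$ throughout. Random elements are drawn uniformly from a finite set
$S\subset\K$ whose size is polynomial in the size of the input. If $\K$ is too
small, we work in an extension of logarithmic degree. This changes neither the
gcds below nor the soft cost bounds. By the Schwartz--Zippel lemma, a nonzero
polynomial of degree $D$ over the algebraic closure $\overline\K$ vanishes at a
random point with probability at most $D/|S|$. In a fixed number of variables,
multiplication, translation of the variables, and evaluation and interpolation on
a product grid all take softly linear time \cite{GG13}.

\subsection{Invariant factors and slopes}

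For a nonsingular $n\times n$ matrix over a polynomial ring, let $\Delta_j$ be
the gcd of its $j\times j$ minors, with $\Delta_0=1$. Its \emph{invariant factors}
are $s_i=\Delta_{n-i+1}/\Delta_{n-i}$ for $1\le i\le n$. They are defined up to
constants, and their product is the determinant. The Smith forms over the
localizations at irreducible polynomials show that the $s_i$ are polynomials and
that $s_{i+1}$ divides $s_i$. Note that $s_1$ is the largest.

Let $t=(t_1,\dots,t_{k-1})$. We say that $f(z,t)\in\K[t][[z]]$ has \emph{slope $e$}
if its coefficient of $z^j$ has total degree at most $ej$ for all $j$. Such series
form a ring. We call $f$ \emph{normalized} if $f(0,t)=1$. Our algorithm works with
matrices
\begin{equation}\label{eq:B}
 \mat B(z,t)=\mat I+\mat B_1(t)z+\dots+\mat B_d(t)z^d,
 \qquad \deg(\mat B_j)\le ej,
\end{equation}
where $e\ge1$ is an integer. The minors of $\mat B$ and the entries of
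$\mat B^{-1}$ have slope $e$.

\begin{lemma}\label{lem:slope}
For $\mat B$ as in \eqref{eq:B}, every divisor of $\det(\mat B)$ is a constant
multiple of a normalized polynomial of slope $e$. Moreover $\deg_z(s_i)\le\nu/i$.
\end{lemma}
\begin{proof}
If $\det(\mat B)=gh$ then $g(0,t)h(0,t)=1$, so both factors can be normalized.
Give $t^\alpha z^j$ the weight $|\alpha|-ej$. The largest weight of a monomial is
additive under products. It is zero for $\det(\mat B)$ and nonnegative for $g$
and $h$, hence zero for both. The last claim holds because $s_i^{\,i}$ divides
$\det(\mat B)$.
\end{proof}

From now on such divisors are taken normalized. The next lemma lets us specialize $t$.

\begin{lemma}\label{lem:spec}
Let $f_1,\dots,f_r\in\K[z,t]$ have slope $e$ and degree at most $\nu$ in $z$.
Suppose that $f_1$ is normalized, and let $g$ be their normalized gcd. There is a
nonzero $\rho\in\overline\K[t]$ of degree at most $2e\nu^2$ such that $g(z,a)$ is
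the gcd of the $f_i(z,a)$ whenever $\rho(a)\ne0$.
\end{lemma}
\begin{proof}
Let $c=f_1/g$. If $c=1$, take $\rho=1$. Otherwise $c$ has positive degree in $z$.
No irreducible factor of $c$ divides all the $f_i/g$, so some
$\overline\K$-linear combination $c'$ of them is coprime to $c$. Both $c$ and $c'$
have degree at most $\nu$ in $z$ and $e\nu$ in $t$. Their resultant $\rho$ in $z$
is nonzero, has degree at most $2e\nu^2$, and lies in the ideal generated by the
$f_i/g$.
\end{proof}

\subsection{Univariate polynomial matrices}

The product of two $m\times m$ matrices over $\K[z]$ of degree at most $q$ costs
$\softO{m^\theta q}$. So does inversion modulo $z^q$, when the constant term is
invertible. We also use three deeper algorithms.

\begin{theorem}\label{thm:tools}
Each of the following can be computed in $\softO{m^\theta q}$ operations:
\begin{enumerate}
\item[(i)] given $\mat F\in\K[z]^{m\times2m}$ modulo $z^q$, a column reduced basis
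of the module of vectors $v$ with $\mat Fv\equiv0\bmod z^q$, deterministically
\cite{GJV03};
\item[(ii)] the Smith form of a nonsingular $m\times m$ matrix of degree at most
$q$, by a Las Vegas algorithm of this expected cost \cite{Sto03}, using a field
extension if $\K$ is small;
\item[(iii)] the diagonal of the column Hermite form of such a matrix,
deterministically \cite{LNZ17}.
\end{enumerate}
\end{theorem}

Recall from \cite[Chapter~6]{Kai80} that a vector of degree at most $q$ in a module
is a combination of those columns of a column reduced basis that have degree at
most $q$. In particular, if a module of rank $m$ contains $m$ independent vectors
of degree at most $q$, then its column reduced bases have degree at most $q$.

\subsection{Computation trees and border rank}\label{sec:trees}

A computation tree over $\K$ \cite[Chapter~4]{BCS97} receives the coefficients of
the input. It performs field operations, may use arbitrary constants from $\K$,
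and branches on tests for zero. For lower bounds we let affine combinations with
constant coefficients, and all tests, be free. The \emph{cost} is the largest
number of other multiplications and divisions on a path.

A \emph{randomized} tree is a probability distribution on finitely many trees,
such that every input gets the correct answer with positive probability. Its cost
is the largest of their costs. It is \emph{Las Vegas} if it may report failure but
never returns a wrong answer.

The \emph{rank} of a trilinear form is the least number of terms needed to write it
as a sum of products of three linear forms, one in each group of variables. A
trilinear form over a field $\mathbb F$ has \emph{border rank} at most $R$ if it is
the reduction modulo $\tau$ of a form over $\mathbb F[[\tau]]$ whose rank over
$\mathbb F((\tau))$ is at most $R$. We use the asymptotic sum inequality, together
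with the invariance of $\omega$ under field extension.

\begin{theorem}[Sch\"onhage \cite{Sch81}; see {\cite[Chapter~15]{BCS97}}]\label{thm:tau}
Let $m\ge2$, and let $\mat E_i,\mat F_i,\mat G_i$ be $m\times m$ matrices of
distinct variables. Over any extension of $\K$, the form
$\sum_{i=1}^r\tr(\mat E_i\mat F_i\mat G_i)$ has border rank at least $r\,m^\omega$.
\end{theorem}

\section{Projections of the inverse of a univariate matrix}\label{sec:proj}

In this section $\mat B\in\K[z]^{n\times n}$ has degree at most $d$ and
$\mat B(0)=\mat I$. For $\mat X,\mat Y\in\K^{n\times n}$ and $1\le m\le n$, let
$\mat X_m$ and $\mat Y_m$ consist of their first $m$ columns, and put
\begin{equation}\label{eq:G}
 \mat G_m=\mat X_m\T\,\mat B^{-1}\,\mat Y_m,\qquad q_m=2\lceil\nu/m\rceil .
\end{equation}
We show that, for random $\mat X$ and $\mat Y$, the first $2q_m+1$ terms of
$\mat G_m$ determine both $\mat G_m$ and the $m$ largest invariant factors of
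$\mat B$. The following example shows the two difficulties involved.

\begin{example}
Let $\mat B$ have ones on the diagonal, $-z^d$ just below it, and zeros elsewhere.
The block of $\mat B^{-1}$ in the last $m$ rows and first $m$ columns is nonzero,
but for $2m\le n$ it is divisible by $z^{(n-2m+1)d}$. So the first $\bigO{\nu/m}$
terms of a badly chosen projection may reveal nothing.

Next let $\mat B=(1-z)\mat I$. Then $\mat G_m$ is a constant matrix divided by
$1-z$. Whatever $\mat X$ and $\mat Y$ are, it accounts for at most $m$ of the $n$
factors of $\det(\mat B)$.\hfill$\diamond$
\end{example}

\subsection{Fractions of small degree}

Bounds of the following kind are familiar from the analysis of the block Wiedemann
algorithm \cite{KV04}, where one projects at random in a space of dimension $\nu$.
We need the bound for a constant matrix $\mat Y_m$ with only $n$ rows. The proof
uses a classical observation on spaces of matrices of bounded rank \cite{Fla62}.

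\begin{lemma}\label{lem:short}
There is a nonzero polynomial of degree at most $\nu$ in the entries of $\mat Y_m$
with the following property. Wherever it does not vanish, there is
$\mat R\in\K[z]^{m\times m}$ with $\mat R(0)=\mat I$ such that $\mat R$ and
$\mat B^{-1}\mat Y_m\mat R$ are polynomial matrices of degree at most $q_m$.
\end{lemma}
\begin{proof}
The matrix $\mat P(y)=y^d\mat B(1/y)$ is monic of degree $d$. So the
$\K[y]$-module $V=\K[y]^n/\mat P\,\K[y]^n$ has the $\K$-basis $y^a\mat e_i$, with
$0\le a<d$ and $1\le i\le n$. Let $\delta=\lfloor\nu/m\rfloor$ and $\ell=\delta+d$.
Since $d\le\nu/m$, we have $\ell\le q_m$. For $\mat Z\in\K^{n\times m}$ define the
$\K$-linear map
\[
 \kappa_{\mat Z}:\{v\in\K[y]^m:\deg(v)<\ell\}\longrightarrow V,
 \qquad v\longmapsto\mat Zv .
\]
It depends linearly on $\mat Z$. Let $r\le\nu$ be its rank when the entries of
$\mat Z$ are indeterminates. Our polynomial is a nonzero $r\times r$ minor. Suppose
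then that $\kappa=\kappa_{\mat Y_m}$ has rank $r$. We claim that
\begin{equation}\label{eq:tangent}
 \kappa_{\mat Z}(\ker\kappa)\subseteq\im\kappa\qquad\text{for all }\mat Z .
\end{equation}
Let $v\in\ker\kappa$, and let $v_1,\dots,v_r$ map to a basis of $\im\kappa$. Over
$\K(\varepsilon)$ the map $\kappa+\varepsilon\kappa_{\mat Z}$ has rank at most $r$,
so the images of $v_1,\dots,v_r,v/\varepsilon$ are dependent. These images are
polynomial in $\varepsilon$, and at $\varepsilon=0$ they become
$\kappa v_1,\dots,\kappa v_r,\kappa_{\mat Z}v$. This proves \eqref{eq:tangent}.

Since $m(\delta+1)>\nu$, there is a nonzero $v\in\ker\kappa$ of degree at most
$\delta$. Let $g$ be a nonzero entry of $v$, say the $j$th. The vectors $y^av$ with
$a<d$ also lie in $\ker\kappa$. Applying \eqref{eq:tangent} to them with
$\mat Z=\mat e_i\mat e_j\T$ gives $gy^a\mat e_i\in\im\kappa$. Hence
$gV\subseteq\im\kappa$.

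Now write $y^\ell=gg_1+g_2$ with $\deg(g_2)<\deg(g)$. The columns of
$gg_1\mat Y_m$ and of $g_2\mat Y_m$ lie in $\im\kappa$, and therefore so do those
of $y^\ell\mat Y_m$. This gives a monic $\mat Q\in\K[y]^{m\times m}$ of degree
$\ell$ with $\mat Y_m\mat Q=\mat P\mat W$ for a polynomial matrix $\mat W$. As
$\mat P$ is monic, $\deg(\mat W)\le\ell-d$. For $\mat R=z^\ell\mat Q(1/z)$ we obtain
$\mat B^{-1}\mat Y_m\mat R=z^{\ell-d}\mat W(1/z)$.
\end{proof}

Apply the lemma to $(\mat B,\mat Y_m)$ and to $(\mat B\T,\mat X_m)$. With
probability at least $1-2\nu/|S|$, the series $\mat G_m$ then satisfies the
hypothesis of the following standard lemma, with $q=q_m$.

\begin{lemma}\label{lem:pade}
Let $\mat G=\mat N_0\mat R_0^{-1}=\mat R_1^{-1}\mat N_1$, where these four
$m\times m$ polynomial matrices have degree at most $q$ and
$\mat R_0(0)=\mat R_1(0)=\mat I$. From $\mat G\bmod z^{2q+1}$ one can compute, in
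$\softO{m^\theta q}$ operations, matrices $\mat R$ and $\mat N$ of degree at most
$q$ such that $\mat G=\mat N\mat R^{-1}$, the matrix $\mat R(0)$ is invertible, and
the columns of $\mat R$ are a basis of $\{v\in\K[z]^m:\mat Gv\in\K[z]^m\}$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the module of pairs of polynomial vectors $(v,w)$ with
$\mat Gv\equiv w\bmod z^{2q+1}$, and let $\mathcal K\subseteq\mathcal A$ be defined
by $\mat Gv=w$. If $(v,w)\in\mathcal A$ has degree at most $q$, then
$\mat N_1v\equiv\mat R_1w\bmod z^{2q+1}$. Both sides have degree at most $2q$, so
$(v,w)\in\mathcal K$.

The module $\mathcal K$ has rank $m$ and contains the $m$ independent pairs formed
by the columns of $\mat R_0$ and $\mat N_0$. It thus has a basis of degree at most
$q$. Consequently the columns of degree at most $q$ in a column reduced basis of
$\mathcal A$ form a basis $(\mat R,\mat N)$ of $\mathcal K$. We find them by
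Theorem~\ref{thm:tools}(i). Finally $\mat R(0)$ is invertible, because $\mat R$
divides $\mat R_0$ on the left.
\end{proof}

\subsection{The invariant factors of a projection}

That random projections keep the largest invariant factors is also well known
\cite{Sto03,KV04}. We prove the version needed here.

\begin{lemma}\label{lem:smith}
With probability at least $1-2\nu^3/|S|$, the following holds for all $m$. Any
basis $\mat R$ of $\{v\in\K[z]^m:\mat G_mv\in\K[z]^m\}$ has as its invariant
factors the $m$ largest invariant factors $s_1,\dots,s_m$ of $\mat B$.
\end{lemma}
\begin{proof}
By Jacobi's identity, the $j\times j$ minors of $\mat B^{-1}$ multiplied by
$s_1\cdots s_j$ are, up to sign, the minors of order $n-j$ of $\mat B$ divided by
$\Delta_{n-j}$. These polynomials $c_{I,J}$ have no common root. The Cauchy--Binet
formula gives
\[
 s_1\cdots s_j\det(\mat G_j)
 =\sum_{|I|=|J|=j}c_{I,J}(z)\,\det\big((\mat X_j)_I\big)\det\big((\mat Y_j)_J\big),
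\]
where the subscripts $I,J$ select rows. At any root of $\det(\mat B)$, the
right-hand side is a nonzero polynomial of degree $2j$ in the entries of $\mat X$
and $\mat Y$. Hence, except with probability $\nu n(n+1)/|S|\le2\nu^3/|S|$, the
reduced denominator of $\det(\mat G_j)$ is $s_1\cdots s_j$ for every $j$.

By Cauchy--Binet again, $s_1\cdots s_j$ is a common denominator of the minors of
$\mat G_m$ of order at most $j$. For $j\le m$ it is therefore their least common
denominator. Let $b_1,\dots,b_m$, with $b_{i+1}\mid b_i$, be the denominators in
the Smith--McMillan form of $\mat G_m$. That form shows that the same least common
denominator equals $b_1\cdots b_j$, and that the $b_i$ are the invariant factors of
$\mat R$. Thus $b_i=s_i$ up to constants.
\end{proof}

\section{Fast computation of the determinant}\label{sec:algo}

We first treat a matrix $\mat B(z,t)$ of the form \eqref{eq:B}, and then reduce the
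general case to it. Define $\mat G_m(z,t)$ by \eqref{eq:G}. Since $\mat X$ and
$\mat Y$ are constant, $\mat G_m$ has slope $e$. Its first $4q_m+1$ terms are
therefore determined by their values on a grid of side $4eq_m+1$. At each point of
that grid, Section~\ref{sec:proj} produces these values from the first $2q_m+1$
terms. The longer expansion is what $\mat G_{\lceil m/2\rceil}$ requires in its turn.

The invariant factors that disappear in this step are the $s_i$ with
$\lceil m/2\rceil<i\le m$. They have degree at most $q_m$ in $z$, so the same grid
determines them. This trade between the number of invariant factors and their size
also underlies the Smith form algorithms of \cite{EGV00,Sto03}.

\subsection{The algorithm and its cost}

In Algorithm~\ref{alg:main} we take $|S|\ge(9e\nu)^{k+2}$, and
$\alpha_0,\dots,\alpha_{8e\nu}$ are fixed distinct elements of $\K$. If the method
of Lemma~\ref{lem:pade} does not return a square matrix $\mat R$ with $\mat R(0)$
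invertible, the algorithm stops and reports failure.

\begin{algorithm}[t]
\caption{$\mathrm{InvariantFactors}(\mat B)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\mat B\in\K[z,t]^{n\times n}$ as in \eqref{eq:B}.
\ENSURE with high probability, the normalized invariant factors $s_1,\dots,s_n$.
\STATE Choose $b\in S^{k-1}$ and $\mat X,\mat Y\in S^{n\times n}$ at random;
\STATE $m:=n$;\quad $\mat G:=\mat X\T\mat B^{-1}\mat Y\bmod z^{4d+1}$;
\WHILE{$m\ge1$}
\STATE $q:=q_m$;\quad $m':=\lceil m/2\rceil$ if $m>1$, and $m':=0$ if $m=1$;
\STATE Evaluate $\mat G$ on the grid $\Gamma=b+\{\alpha_0,\dots,\alpha_{4eq}\}^{k-1}$;
\FOR{$a\in\Gamma$}
\STATE Compute $\mat R,\mat N$ from $\mat G(z,a)\bmod z^{2q+1}$ by Lemma~\ref{lem:pade};
\STATE $s_{1,a},\dots,s_{m,a}:=$ the normalized invariant factors of $\mat R$;
\STATE $\mat H_a:=\mat N\mat R^{-1}\bmod z^{4q+1}$;
\ENDFOR
\STATE For $m'<i\le m$, interpolate $s_i$ from the values $s_{i,a}\bmod z^{q+1}$;
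\STATE Interpolate a new $\mat G$ from the leading $m'\times m'$ blocks of the $\mat H_a$;
\STATE $m:=m'$;
\ENDWHILE
\RETURN $s_1,\dots,s_n$;
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:main}
The invariant factors and the determinant of a matrix as in \eqref{eq:B} can be
computed in $\softO{e^{k-1}(n^\theta d^k+\nu^k)}$ operations, correctly with
probability at least $0.98$.
\end{proposition}
\begin{proof}
All the grids lie in the last one, which has at most $(9e\nu)^{k-1}$ points. Call
such a point $a$ \emph{good} if two conditions hold. First, the invariant factors
of $\mat B(z,a)$ are the $s_i(z,a)$. Second, for the matrix $\mat B(z,a)$ and all
$m$, the hypothesis of Lemma~\ref{lem:pade} with $q=q_m$ and the conclusion of
Lemma~\ref{lem:smith} hold.

The principal minors of $\mat B$ are normalized, so Lemma~\ref{lem:spec} applies to
the minors of each order. The first condition thus fails with probability at most
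$2e\nu^3/|S|$ over the choice of $b$. Given $b$, the second fails with probability
at most $(2n\nu+2\nu^3)/|S|$. Hence all points are good except with probability
\[
 (9e\nu)^{k-1}\cdot6e\nu^3/|S|<1/100 .
\]

Assume that all points are good. We show by induction that each iteration starts
with $\mat G\equiv\mat G_m\bmod z^{2q_m+1}$. This is true for $m=n$, as $q_n=2d$.
Within an iteration, Lemmas~\ref{lem:pade} and~\ref{lem:smith} give
\[
 \mat H_a\equiv\mat G_m(z,a)\bmod z^{4q+1}\qquad\text{and}\qquad s_{i,a}=s_i(z,a).
\]
If $i>m'$ then $i>m/2$. By Lemma~\ref{lem:slope}, $s_i$ then has degree at most $q$
in $z$ and $eq$ in $t$, so it is interpolated correctly. The matrix
$\mat G_{m'}\bmod z^{4q+1}$ has degree at most $4eq$ in $t$, so it too is
interpolated correctly. For $m>1$ we have $q_{m'}\le2q$, which completes the
induction.

Now consider the cost. An iteration handles $\bigO{(eq)^{k-1}}$ points, each at an
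expected cost of $\softO{m^\theta q}$. It also evaluates and interpolates
$\bigO{m^2q}$ polynomials in $t$ on $\Gamma$. Its expected cost is therefore
\[
 \softO{e^{k-1}m^\theta q^k}=\softO{e^{k-1}m^{\theta-k}\nu^k}.
\]
The initial $\mat G$ is obtained within the bound for $m=n$, by inverting at the
points of the first grid and interpolating. There are $\bigO{1+\log n}$ iterations,
and $m^{\theta-k}$ is largest at $m=1$ or at $m=n$. This gives the stated bound in
expectation. We stop the algorithm when it exceeds $100$ times that bound, which
adds at most $1/100$ to the probability of failure.

Finally, $\det(\mat B)=s_1\cdots s_n$ and the degrees in $z$ of the $s_i$ sum to at
most $\nu$. A product tree computes it in $\softO{e^{k-1}\nu^k}$ operations.
\end{proof}

\subsection{Reduction from an arbitrary matrix}

We bring $\mat A$ to the form \eqref{eq:B} by restricting it to the lines through a
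random point.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $c\in S^k$ at random. If $\mat A(c)$ is singular, return $0$. This answer is
wrong with probability at most $\nu/|S|<1/100$. Otherwise define
\[
 \phi(f)=f(c_1+z,\;c_2+zt_1,\;\dots,\;c_k+zt_{k-1}),
 \qquad \mat B=\phi(\mat A)\,\mat A(c)^{-1}.
\]
Then $\mat B$ has the form \eqref{eq:B} with $e=1$. The map $\phi$ is a translation
followed by a renaming of monomials, so it can be applied and undone in softly
linear time. In particular $\mat B$ is obtained in $\softO{n^\theta d^k}$ operations.

We have $\phi(\det\mat A)=\det(\mat A(c))\det(\mat B)$. For the invariant factors,
note that $\phi$ extends to an isomorphism from $\K[x_1,\dots,x_k][1/(x_1-c_1)]$
onto $\K[z,t][1/z]$. Thus $\phi(\Delta_j(\mat A))$ and $\Delta_j(\mat B)$ differ by
a constant times a power of $z$. Neither vanishes at $z=0$, so they differ by a
constant. The theorem now follows from Proposition~\ref{prop:main}.
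\end{proof}

\begin{corollary}\label{cor:charpoly}
Fix $r\ge1$, and let $\mat C\in\K[t_1,\dots,t_r]^{n\times n}$ have total degree at
most $e$. A Monte Carlo algorithm computes its characteristic polynomial, and its
Frobenius form over $\K(t)$ without a transformation matrix, in
$\softO{(n^\theta+n^{r+1})e^r}$ operations.
\end{corollary}
\begin{proof}
After subtracting a random scalar matrix, we may assume that $\mat C$ is
nonsingular. The invariant factors of $y\mat I-\mat C$ are then the reversals of
those of $\mat I-z\mat C$. Apply Proposition~\ref{prop:main} with $d=1$ and $k=r+1$.
\end{proof}

\subsection{The diagonal of the Hermite form}

For $\mat A$ nonsingular, let $g_j$ be the gcd of the maximal minors of its first
$j$ rows, with $g_0=1$, and put $h_j=g_j/g_{j-1}$. By Gauss's lemma, the $h_j$ are,
up to units, the diagonal entries of the column Hermite form of $\mat A$ over
$\K(x_2,\dots,x_k)[x_1]$. Once the determinant is known, one call to the algorithm
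of \cite{LNZ17} tells us how to split it into these factors.

\begin{corollary}\label{cor:hermite}
Suppose that $\mat A$ is nonsingular and that $\K$ has characteristic zero or larger
than $nd$. A Monte Carlo algorithm computes $h_1,\dots,h_n$ in
$\softO{n^\theta d^k+(nd)^k}$ operations.
\end{corollary}
\begin{proof}
As in the previous subsection, we may replace $\mat A$ by $\mat B$. Compute
$\det(\mat B)$, which we may assume is not $1$. Let $f$ be the product of its
distinct normalized irreducible factors. By the assumption on the characteristic,
$\rho=\mathrm{Res}_z(f,\partial f/\partial z)$ is nonzero, and its degree is at most
$2\nu^2$. Where $\rho(a)\neq0$, the polynomial $f(z,a)$ has full degree and is the
squarefree part of $\det(\mat B(z,a))$. So we obtain $f$ by interpolation on a
randomly translated grid of side $\nu+1$.

Take one random point $a$. By Lemma~\ref{lem:spec} and
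Theorem~\ref{thm:tools}(iii), we obtain the $h_j(z,a)$ in $\softO{n^\theta d}$
operations. Compute the natural coprime base of these polynomials together with
$f(z,a)$, and factor them over it. This takes $\softO{\nu}$ operations \cite{Ber05}.

The elements of that base arise from the inputs by products, exact quotients and
gcds. The irreducible factors of $f$ stay nonconstant and pairwise coprime at $t=a$,
so these operations commute with the specialization. Hence the base is the
specialization of a factorization $f=f_1\cdots f_l$, and each $h_j$ is a product of
the $f_i$ with the exponents just found.

Multifactor Hensel lifting \cite[Chapter~15]{GG13}, applied to the monic reversals
in $z$, recovers the $f_i$. We lift one variable $t_i$ at a time, to order $\nu+1$,
for a total of $\softO{\nu^k}$ operations. Multiplying out the $h_j$ costs no more.
\end{proof}

\section{Lower bounds}\label{sec:lower}

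We first build matrices whose determinant contains many independent matrix products.
We then show how to extract these products from a program that computes the
determinant, or that merely certifies its value.

\subsection{A family of hard matrices}

Put
\[
 m=\lfloor n/4\rfloor\ge2,\qquad d_0=\lfloor(d-1)/3\rfloor,\qquad h=3d_0+1\le d .
\]
Let $\mat E_1,\mat E_2,\mat E_3$ be $m\times m$ matrices of total degree at most
$d_0$, with rows and columns indexed from $0$. Write $u$ for the vector of all
their coefficients. Let $\mathcal P$ be the space of polynomials
\[
 w=\sum_{l=0}^{2m-2}x_1^{lh}\,w_l,\qquad\deg(w_l)<h .
\]
The $w_l$ are determined by $w$. Define
\[
 p(u)=\sum_{0\le i,j<m}x_1^{(m-1-i+j)h}\,(\mat E_1\mat E_2\mat E_3)_{ij}\ \in\ \mathcal P .
\]
Its coefficients are trilinear forms in $(\mat E_1,\mat E_2,\mat E_3)$.

\begin{lemma}\label{lem:gadget}
There are $n\times n$ matrices $\mat M(u,w)$ and $\mat M'(u,w)$ of degree at most
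$d$, whose coefficients are affine functions of $u$ and $w\in\mathcal P$, such that
\[
 \det(\mat M)=1+x_1\,(w-p(u)),\qquad \det(\mat M')=\pm(w-p(u)).
\]
\end{lemma}
\begin{proof}
Let $\mat L$ be the $m\times m$ matrix with ones on the diagonal, $-x_1^h$ just
below it, and zeros elsewhere. This is the example in \cite[Section~3]{LNZ17}. Its
inverse has entries $x_1^{(i-j)h}$ for $i\ge j$. Let $\mat W$ have the entry
$w_{m-1-i+j}$ at position $(i,j)$ when $i=0$ or $j=0$, and zeros elsewhere. Each
$w_l$ occurs in it exactly once. The matrix
\[
 \mat T=\begin{bmatrix}
 \mat L&&&\\ -\mat E_3&\mat I&&\\ \mat 0&-\mat E_2&\mat I&\\
 -\mat W&\mat 0&\mat E_1&\mat L\end{bmatrix}
\]
has determinant $1$. The bottom left block of its inverse is
$\mat L^{-1}(\mat W-\mat E_1\mat E_2\mat E_3)\mat L^{-1}$, whose bottom left entry
is $w-p(u)$. So $w-p(u)$ is the cofactor of the top right entry of $\mat T$. We
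obtain $\mat M$ by replacing that entry with $x_1$, and $\mat M'$ by deleting its
row and column. Both are then padded with an identity block to size $n$.
\end{proof}

\begin{lemma}\label{lem:hard}
If $\K$ is infinite, there is a linear form $\gamma$ on $\mathcal P$ such that
$\gamma(p(u))$ has border rank at least
\[
 \beta=\binom{d_0+k}{k}m^\omega\ \ge\ \frac{d^k}{3^k\,k!}\,\lfloor n/4\rfloor^{\omega}
\]
over every extension of $\K$.
\end{lemma}
\begin{proof}
Choose a set $\Pi\subset\K^k$ of $\binom{d_0+k}{k}$ points on which polynomials of
total degree at most $d_0$ can be uniquely interpolated. Put
$\gamma(w)=\sum_{\pi\in\Pi}w_{m-1}(\pi)$. The component of index $m-1$ of $p(u)$ is
$\tr(\mat E_1\mat E_2\mat E_3)$, so
\[
 \gamma(p(u))=\sum_{\pi\in\Pi}\tr\big(\mat E_1(\pi)\mat E_2(\pi)\mat E_3(\pi)\big).
\]
The entries of the $\mat E_i(\pi)$ are linear coordinates for $u$, and
Theorem~\ref{thm:tau} applies. The inequality follows from $d_0+1\ge d/3$.
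\end{proof}

\subsection{Computing the determinant}

Strassen's elimination of divisions \cite{Str73} controls the low order Taylor terms
of the outputs of a program. The next lemma does the same for a function that the
program defines only implicitly. For a power series $g$ in variables $\xi$, we write
$g^{[i]}$ for its homogeneous part of degree $i$.

\begin{lemma}\label{lem:cubic}
Let a straight-line program of cost $L$ over $\K$ compute
$\Phi=(\Phi_1,\dots,\Phi_r)$ from inputs $u$ and $w$, where $w$ has $r$ coordinates.
Let $\Lambda$ be an extension of $\K$. Suppose that the program runs in
$\Lambda[[\xi]]$, dividing only by units, on inputs $u_0+\xi$ and $w(\xi)$, with
$u_0$ a vector over $\Lambda$. Suppose also that its outputs do not depend on $\xi$,
and that $\mat J=\partial\Phi/\partial w$ is invertible at $(u_0,w(0))$. Then for
every linear form $\gamma$, the cubic form $\gamma(w(\xi))^{[3]}$ is a sum of $L$
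products of three linear forms over $\Lambda$.
\end{lemma}
\begin{proof}
Each of the $L$ counted steps gives a relation $c=ab$ among three results. A
multiplication computes $c$ from $a$ and $b$. A division computes $a$ from $c$ and
$b$, with $b^{[0]}\ne0$. Let $U_2$ be the span of the $L$ products $a^{[1]}b^{[1]}$.
Let $U_3$ be the span of their multiples by linear forms. Every element of $U_3$ is
a sum of $L$ products of three linear forms.

For a result $g$, let $\nabla g$ be its gradient with respect to $w$ at
$(u_0,w(0))$. We claim that, for $i=2$ and $i=3$,
\begin{equation}\label{eq:jets}
 g^{[i]}\equiv\nabla g\cdot w^{[i]}\pmod{U_i}.
\end{equation}
This holds for constants and inputs, and it is preserved by affine combinations.
For a relation $c=ab$ we have $\nabla c=a^{[0]}\nabla b+b^{[0]}\nabla a$. So
\eqref{eq:jets} is preserved by both kinds of counted step, provided that
\begin{equation}\label{eq:leibniz}
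 c^{[i]}\equiv a^{[0]}b^{[i]}+b^{[0]}a^{[i]}\pmod{U_i}.
\end{equation}
For $i=2$, \eqref{eq:leibniz} holds by the definition of $U_2$. Applying
\eqref{eq:jets} to the outputs gives $\mat Jw^{[2]}\equiv0\pmod{U_2}$. Hence the
entries of $w^{[2]}$ lie in $U_2$, and so does every $g^{[2]}$. It follows that
$a^{[1]}b^{[2]}+a^{[2]}b^{[1]}\in U_3$, which is \eqref{eq:leibniz} for $i=3$. Then
$\mat Jw^{[3]}\equiv0\pmod{U_3}$, and the entries of $w^{[3]}$ lie in $U_3$.
\end{proof}

We shall take $\xi$ in the space of $u$, so that its variables fall into three
groups. The trilinear part of a product of three linear forms has rank at most $6$.
The trilinear part of $\gamma(w(\xi))^{[3]}$ therefore has rank at most $6L$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a randomized tree of cost $L$, and restrict its inputs to an affine family of
matrices. There are finitely many paths in all, and each input is answered correctly
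on one of them. So some path is correct on a Zariski dense subset of the family.
That path is a straight-line program of cost at most $L$, which computes the
coefficients of the determinant as rational functions on the family.

First use the family $\mat M(u,0)$. The form $\gamma(p(u))$ of Lemma~\ref{lem:hard}
is a linear combination of the outputs. With one more scalar input $w$, we get a
program for $\Phi=w-\gamma(p(u))$. Apply Lemma~\ref{lem:cubic} at a point $u_0$
where this program runs, with $w(\xi)=\gamma(p(u_0+\xi))$. The cubic part of
$w(\xi)$ is $\gamma(p(\xi))$. Hence $6L\ge\beta$, and $L=\Omega(n^\omega d^k)$.

Next use the family of all matrices. Every monomial of degree at most $nd$ is the
determinant of a diagonal input. So the $\binom{nd+k}{k}$ outputs are linearly
independent. They are homogeneous of degree $n\ge2$ in the input coefficients, and
thus remain independent modulo affine functions. Modulo affine functions, they lie
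in the span of the results of the counted steps. Hence $L\ge\binom{nd+k}{k}$.
\end{proof}

\subsection{Deciding singularity and unimodularity}

A decision tree need not compute $p(u)$, and the functions that it tests may vanish
to high order on the set $w=p(u)$. We therefore perturb the tested equations until
Lemma~\ref{lem:cubic} applies, and then pass to a limit.

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
The matrix $\mat M(u,w)$ is always nonsingular, and it is unimodular exactly when
$w=p(u)$. The matrix $\mat M'(u,w)$ is singular exactly when $w=p(u)$. In both
cases, a Las Vegas tree of cost $L$ gives one of the same cost that decides whether
$w=p(u)$. Put $r=\dim\mathcal P$.

\emph{The equations of an accepting path.}
Some accepting path is followed by $(u,p(u))$ for a Zariski dense set of $u$. Let
$O$ be the Zariski open set of inputs on which all divisions of this path are
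defined, and on which all tests that it finds nonzero are nonzero. The functions
that the path finds to be zero vanish on the graph of $p$. Their common zeros in $O$
follow the path, so they lie on that graph.

Now regard $u$ as a vector of indeterminates. Let $\mathbb F$ be the algebraic
closure of $\K(u)$, and let $O_u\subseteq\mathbb F^r$ be the fibre of $O$ over $u$.
By the Nullstellensatz, $p(u)$ is the only common zero in $O_u$ of these functions.
Choose $r$ linear combinations of them with coefficients in $\K$, each lowering the
local dimension at $p(u)$ by one. This is possible because $\K$ is infinite. We
obtain a map $\Phi(u,\cdot):O_u\to\mathbb F^r$ with an isolated zero at $p(u)$,
computed by a program over $\K$ of cost at most $L$.

\emph{A nearby simple solution.}
In characteristic zero, the critical values of $\Phi(u,\cdot)$ lie in the zero set
of some nonzero polynomial $D$ over $\mathbb F$. Choose $c\in\K^r$ with $D(c)\ne0$.
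The $r$ equations $\Phi(u,w)=\varepsilon c$ in the $r+1$ unknowns $(w,\varepsilon)$
have a component of positive dimension through $(p(u),0)$. Since the zero $p(u)$ is
isolated, this component is a curve on which $\varepsilon$ is not constant.
Parametrizing a branch of it gives an integer $l\ge1$ and a vector
$\widehat w\in\mathbb F[[\tau]]^r$ such that
\begin{equation}\label{eq:branch}
 \widehat w\equiv p(u)\bmod\tau,\qquad\Phi(u,\widehat w)=\tau^lc .
\end{equation}
The program runs on $(u,\widehat w)$, because it runs on $(u,p(u))$. Since
$D(\tau^lc)\ne0$, the matrix $\partial\Phi/\partial w$ at $(u,\widehat w)$ is
invertible over $\Lambda=\mathbb F((\tau))$.

\emph{Taylor expansion.}
The commuting derivations $\partial/\partial u_i$ extend uniquely to $\mathbb F$.
Extend them to $\Lambda$ by letting them act on each coefficient. Then
\[
 \Theta:\Lambda\to\Lambda[[\xi]],\qquad
 \Theta(f)=\sum_\alpha\frac{\partial^\alpha f}{\alpha!}\,\xi^\alpha
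\]
is a ring homomorphism. It fixes $\K$ and $\tau$, and it sends $u$ to $u+\xi$. Apply
$\Theta$ to every result of the program on $(u,\widehat w)$. This gives a run on
$u+\xi$ and $w(\xi)=\Theta(\widehat w)$ that divides only by units. Its output
$\tau^lc$ does not depend on $\xi$.

Let $\gamma$ be the form of Lemma~\ref{lem:hard}. By Lemma~\ref{lem:cubic}, the
trilinear part of $\gamma(w(\xi))^{[3]}$ has rank at most $6L$ over $\Lambda$. By
\eqref{eq:branch}, it has coefficients in $\mathbb F[[\tau]]$ and reduces modulo
$\tau$ to
\[
 \gamma(p(u+\xi))^{[3]}=\gamma(p(\xi)).
\]
So $\gamma(p(\xi))$ has border rank at most $6L$ over $\mathbb F$.
Lemma~\ref{lem:hard} now gives $L\ge\beta/6=\Omega(n^\omega d^k)$.
\end{proof}

\section{Conclusion}

For dense matrices in a fixed number of variables over an infinite field, the
randomized algebraic complexity of the determinant is $n^\omega d^k+(nd)^k$, up to
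logarithmic factors and an arbitrarily small power of $n$. Unless $\omega=2$, three
is the smallest number of variables for which the cost can be softly linear in the
output size.

Our algorithm is Monte Carlo. We have not shown that the same cost can be reached
deterministically, or by a Las Vegas algorithm, for every $k\ge2$. The difficulty
is to certify that the projections and the grid points are good when there are many
nontrivial invariant factors.

Our bounds are also expressed in terms of the largest total degree. It would be
useful to refine them for very different degrees in the different variables, and for
unbalanced entries, as the generic determinant bound does in \cite{LNZ17}. Finally,
the proof of Theorem~\ref{thm:decide} relies on characteristic zero, and we do not
know whether that theorem holds in positive characteristic.

\end{document}
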